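# Sharp Quantization Error Bounds for the Clustered Nyström Method

Claude

*Autonomous unpublished manuscript*

Abstract— **The clustered Nyström method of Zhang and Kwok rests on a bound for the kernel approximation error in terms of the quantization error $e$ of the landmark points. The best earlier bound of this kind known to us is linear in $e$. In this paper, we determine the true dependence for bounded data in any fixed dimension $d\ge2$. For the Gaussian kernel, any $n$ samples and any $m$ landmarks, the error is at most $Ce(1+D)^{-cD}$, where $D=m(e_*/n)^{d/2}/(e/n)^{1/2}$ and $e_*$ is the optimal k-means cost. No density, separation or fill-distance assumption is made. A lower bound of the same form holds throughout the range of the parameters. It follows that the worst-case error of k-means landmarks has order $nm^{-2/(d-1)}$, whereas the linear bound gives $nm^{-2/d}$. For Matérn kernels of smoothness at least $3/2$, we show that the worst-case order is $nm^{-2(d+2)/(d(d+1))}$. All results hold in the spectral, Frobenius and trace norms.**

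Index Terms— **Kernel matrix, k-means, low-rank approximation, Nyström method, quantization error, Schwarz lemma.**

## I. Introduction

Kernel matrices underlie many algorithms for classification, regression and dimension reduction, but they are too large to form when the sample is big. The Nyström method [2] avoids this cost. Given samples $\mathcal X=\{x_i\}_{i=1}^n$, landmark points $\mathcal Z=\{z_j\}_{j=1}^m$ and a positive semidefinite kernel $k$, it replaces $K=[k(x_i,x_j)]$ by $EW^+E'$. Here $E=[k(x_i,z_j)]$, and $W^+$ is the pseudoinverse of $W=[k(z_i,z_j)]$.

Zhang and Kwok [1] related the error $\mathcal E=\|K-EW^+E'\|_F$ to the quantization error

$$e=\sum_{i=1}^n r_i^2,\qquad r_i=\min_j\|x_i-z_j\|.$$

Their main result [1, Proposition 4] is

$$\mathcal E\le 4T\sqrt{mC_{\mathcal X}^k eT}+mC_{\mathcal X}^kTe\|W^{-1}\|_F, \tag{1}$$

where $T$ is the largest cluster size and $C_{\mathcal X}^k$ is a squared Lipschitz constant of the kernel. This led them to use k-means centers as landmarks. Since $mT\ge n$, the right side of (1) is at least of order $\sqrt{ne}$. For the Gaussian kernel $\exp(-\|x-y\|^2/\sigma^2)$, a projection argument is now known to give the better bound

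$$\mathcal E\le 2e/\sigma^2 \tag{2}$$

(see Section II-A). For bounded data in $\mathbb R^d$ and optimal k-means centers, (2) yields $\mathcal E=O(nm^{-2/d})$.

Bound (2) credits each sample with its nearest landmark only. In this paper, we show that the quantization error also controls the joint effect of all the landmarks. Let $e_*$ be the smallest quantization error attainable with at most $m$ points, and put

$$\rho=\sqrt{e/n},\qquad \rho_*=\sqrt{e_*/n},\qquad D=\frac{m\rho_*^d}{\rho}. \tag{3}$$

Our main result is that, for the Gaussian kernel and arbitrary samples and landmarks in the unit ball,

$$\mathcal E\le C\,e\,(1+D)^{-cD}, \tag{4}$$

where $c,C>0$ depend only on $d$ and $\sigma$. We also prove that (4) is the best possible bound in terms of $n,m,e,e_*$, apart from the values of the constants.

The number $D$ has a geometric meaning. The numerator $m\rho_*^d$ is an effective volume of the data. A hypersurface that passes within distance about $\rho$ of such data must have area at least of order $D$. The Nyström error is governed by functions that vanish on the landmarks, and an entire function of controlled growth with so large a zero set is very small.

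We then find the exact worst-case rate of k-means landmarks for both Gaussian and Matérn kernels. The two rates differ, and both are faster than the rate of the quantization error. All results concern fixed dimension. Our constants deteriorate quickly with $d$ and have not been optimized.

Section II discusses earlier work. Section III proves the upper bounds, and Section IV constructs data sets that attain them. Section V concludes.

## II. Related Works

We review bounds based on quantization (Section II-A), bounds from scattered data approximation (Section II-B), and the tools that we borrow (Section II-C). Section II-D compares the rates.

### A. Quantization Bounds

The analysis behind (1) first appeared in [3]. Pourkamali-Anaraki and Becker [4] extended it to clustering of randomly projected data. Cai, Nagy and Xi [5] gave a related entrywise bound that allows indefinite kernels and also involves the norm of $W^+$.

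Oglic and Gärtner [6] analyzed landmarks through the k-means potential in feature space and obtained guarantees for kernel k-means++ samples. Bound (2), in its stronger trace form, is stated explicitly by Kohout [7, Theorem 2.6], who also shows that it is attained to first order with a single landmark. An improvement must therefore use more than the value of $e$. In (4), the additional information is $D$.

### B. Fill-Distance Bounds and Adaptive Sampling

If every point of a cube lies within a small distance $h$ of a landmark, the Gaussian interpolation error on that cube is at most $\exp(-ch^{-1}\log h^{-1})$; see [8, Ch. 11] and [9]. For Sobolev spaces on convex domains, Krieg and Sonnleitner [10] replaced $h$ by an integral norm of the distance to the nodes. These results need the landmarks to fill a regular domain, which the k-means centers of an arbitrary data set need not do.

Schemes that inspect the kernel, such as leverage score sampling [11], have guarantees in terms of the spectrum of $K$. They can converge much faster than k-means landmarks in the worst case, but their guarantees do not apply to a prescribed landmark set.

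### C. Zeros of Analytic Functions and Optimal Quantizers

Bombieri and Lang [12] used Lelong's inequality to prove a Schwarz lemma for well-distributed points in $\mathbb C^d$. Masser and Waldschmidt extended it to interpolation estimates, and Moreau gave an analog for real points; see Roy [13] for this history. Yomdin [14] proved related Remez inequalities for polynomials in terms of covering numbers. Proposition 4 below is a Schwarz lemma of this type. We claim no novelty for it, and include a proof of the form that we need.

The covering in Proposition 2 follows the exponential grids used for coresets [15]. The insertion estimate in Proposition 8 is a discrete form of the micro–macro inequality of quantization theory [16].

### D. Comparison of Rates

The table lists worst-case bounds up to constant factors. Every entry in the last column has a matching lower bound.

| Kernel | Landmarks | Linear bound | This paper |
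|---|---|---|---|
| Gaussian | arbitrary | $e$ | $e(1+D)^{-\Theta(D)}$ |
| Gaussian | k-means, within a constant factor of optimal | $nm^{-2/d}$ | $nm^{-2/(d-1)}$ |
| Matérn, $\nu\ge3/2$ | k-means, optimal or swap-stable | $nm^{-2/d}$ | $nm^{-2(d+2)/(d(d+1))}$ |

In the plane, for example, the rate $m^{-1}$ improves to $m^{-2}$ for the Gaussian kernel and to $m^{-4/3}$ for Matérn kernels.

## III. Error Analysis of the Clustered Nyström Method

Section III-A expresses the error through functions that vanish on the landmarks. Sections III-B–III-D derive (4), and Section III-E treats k-means landmarks.

Throughout, $d\ge2$, and the samples and landmarks lie in the closed unit ball $B\subset\mathbb R^d$. Samples may be repeated. We assume $e>0$, since otherwise the approximation is exact. The letters $c,C$ denote positive constants that depend only on $d$ and the kernel and may change between occurrences. We often use the volume bound: a ball of radius $r$ in $\mathbb R^d$ contains at most $(1+2r/s)^d$ points at mutual distances at least $s$, and can be covered by that many balls of radius $s$.

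### A. Observation

Let $\mathcal E_2\le\mathcal E\le\mathcal E_{\rm tr}$ be the spectral, Frobenius and trace norms of $K-EW^+E'$. We prove upper bounds for $\mathcal E_{\rm tr}$ and lower bounds for $\mathcal E_2$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and set

$$\mathcal F=\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le1,\ f|_{\mathcal Z}=0\},\qquad P(x)=\max_{f\in\mathcal F}|f(x)|.$$

Thus $P$ is the power function of kernel interpolation [8]. The following identities are standard.

**Proposition 1:** We have

$$\mathcal E_{\rm tr}=\sum_{i=1}^nP(x_i)^2,\qquad \mathcal E_2=\max_{f\in\mathcal F}\sum_{i=1}^nf(x_i)^2. \tag{5}$$

*Proof:* Let $\Pi$ be the orthogonal projection onto the span of the $k(z_j,\cdot)$, and let $g_i=(I-\Pi)k(x_i,\cdot)$. The Gram matrix of the vectors $\Pi k(x_i,\cdot)$ is $EW^+E'$, so that of the $g_i$ is $K-EW^+E'$. The set $\mathcal F$ is the unit ball of the range of $I-\Pi$, and $f(x_i)=\langle f,g_i\rangle$ for $f\in\mathcal F$. Hence $P(x_i)=\|g_i\|$, and both identities follow. ■

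For the Gaussian kernel, let $z$ be the landmark nearest to $x_i$. Then $P(x_i)^2\le\|k(x_i,\cdot)-k(z,\cdot)\|^2\le2r_i^2/\sigma^2$, which recovers (2) for $\mathcal E_{\rm tr}$.

### B. Quantization Error and the Spread of the Landmarks

**Definition 1:** A set is *$h$-separated* if its points are at mutual distances at least $h$. Let $N(h)$ be the largest size of an $h$-separated subset of $\mathcal Z$. The *spread* of $\mathcal Z$ is

$$A=\max_{0<h\le2}N(h)h^{d-1}.$$

The maximum is attained at $h=2$ or at a distance between two landmarks. Our first step shows that landmarks of small spread cannot encode the data well.

**Proposition 2:** For all samples and landmarks, $D\le2\cdot14^dA$.

*Proof:* We may assume $e_*>0$. Put $h_j=2^j\rho$, and split the samples into the shells

$$I_0=\{i:r_i<2h_0\},\qquad I_j=\{i:h_j\le r_i<2h_j\}\quad(j\ge1).$$

Every nonempty shell has $h_j\le2$. Moreover,

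$$\sum_{j\ge0}|I_j|h_j^2\le n\rho^2+e=2e. \tag{6}$$

Take a maximal $h_j$-separated subset of $\mathcal Z$. If $I_j$ is nonempty, this subset has at most $Ah_j^{1-d}$ points, and the balls of radius $3h_j$ around them cover the samples in $I_j$. Let $\eta=\rho_*/(2\rho)\le1/2$, and cover each such ball by at most $(7/\eta)^d$ balls of radius $\eta h_j$. Because $d\ge2$, the total number of small balls is at most

$$(7/\eta)^dA\rho^{1-d}\sum_{j\ge0}2^{-j(d-1)}\le2(7/\eta)^dA\rho^{1-d}=2\cdot14^dA\,\rho/\rho_*^d .$$

By (6), their centers have quantization error at most $2\eta^2e=e_*/2<e_*$. So there are more than $m$ of them, which proves the claim. ■

### C. Entire Functions That Vanish on the Landmarks

For an entire function $F$ on $\mathbb C^d$, let $M_F(R)$ be the maximum of $|F|$ on the polydisc $\{\zeta:\max_j|\zeta_j|\le R\}$. For $0<h\le2$, define the rectangle

$$Q=\{t\in\mathbb C:\ |\mathrm{Re}\,t|<2,\ |\mathrm{Im}\,t|<h/2\}.$$

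It has area $4h$ and lies in the disc $|t|\le3$. We write $\operatorname{avg}$ for an average with respect to Lebesgue measure. We first need a one-variable estimate that is uniform in $h$.

**Proposition 3:** Let $G$ be entire on $\mathbb C$, with $|G(t)|\le1$ for $|t|\le6$. Then, for every $|\zeta|\le3$,

$$\operatorname{avg}_{t\in Q}\big(-\log|G(t)|\big)\le48\,\big(-\log|G(\zeta)|\big).$$

*Proof:* We may assume $G(\zeta)\ne0$. Rescale the disc of radius 6 to the unit disc. Then $Q$ and $\zeta$ lie in the disc of radius $1/2$, and $Q$ is a union of horizontal segments of length $2/3$. Dividing $G$ by the Blaschke product of its finitely many zeros $u$ in the open unit disc gives

$$-\log|G(t)|=v(t)+\sum_u\Gamma(t,u),\qquad\Gamma(t,u)=\log\left|\frac{1-\bar ut}{t-u}\right|,$$

where $v$ is harmonic and nonnegative. Harnack's inequality gives $v(t)\le9v(\zeta)$ on $Q$.

For the other terms, combine $|1-\bar ut|^2-|t-u|^2=(1-|u|^2)(1-|t|^2)$ with $1-1/s\le\log s\le s-1$ to obtain

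$$\frac{(1-|u|^2)(1-|t|^2)}{2|1-\bar ut|^2}\le\Gamma(t,u)\le\frac{(1-|u|^2)(1-|t|^2)}{2|t-u|^2}.$$

In particular, $\Gamma(\zeta,u)\ge(1-|u|^2)/6$. If $|u|\ge3/4$, then on $Q$ we have $\Gamma(t,u)\le8(1-|u|^2)\le48\,\Gamma(\zeta,u)$.

If $|u|<3/4$, then $48\,\Gamma(\zeta,u)\ge7/2$. On the other hand, $\Gamma(t,u)\le\log(2/|\mathrm{Re}(t-u)|)$, whose average over a horizontal segment of length $2/3$ is at most $1+\log6<3$. Summing all the terms completes the proof. ■

We also use Lelong's inequality [17, Ch. III, Sec. 5]. If $F\not\equiv0$ is entire on $\mathbb C^d$, then $\mu=\frac1{2\pi}\Delta\log|F|$ is a positive measure. If $F(y)=0$, then for all $r>0$,

$$\mu\{\zeta\in\mathbb C^d:\|\zeta-y\|<r\}\ge\frac{\pi^{d-1}}{(d-1)!}\,r^{2d-2}. \tag{7}$$

**Proposition 4:** Let $b=(\pi/768)^{d-1}/(2\,d!)$. If $F$ is entire on $\mathbb C^d$ and vanishes on $\mathcal Z$, then

$$M_F(3)\le R^{-bA}M_F(R)\qquad\text{for all }R\ge64 .$$

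*Proof:* We may assume $M_F(R)=1$. Choose $h$ with $A=N(h)h^{d-1}$, together with $N(h)$ landmarks that are $h$-separated. The open complex balls of radius $h/2$ around these landmarks are disjoint. They lie in $Q^d$ because the landmarks are real and belong to $B$. By (7),

$$\mu(Q^d)\ge N(h)\frac{\pi^{d-1}}{(d-1)!}(h/2)^{2d-2}. \tag{8}$$

For $w\in Q^{d-1}$, let $n_j(w)$ be the number of zeros in $Q$, with multiplicity, of $F$ as a function of its $j$th variable when the other variables equal $w$. This number is finite for almost every $w$. The Laplacian on $\mathbb C^d$ is the sum of the Laplacians in the $d$ complex variables, and in one variable $\frac1{2\pi}\Delta\log|G|$ is the counting measure of the zeros of $G$. Applying Fubini's theorem to test functions that increase to the indicator of $Q^d$, we get

$$\mu(Q^d)=\sum_{j=1}^d\int_{Q^{d-1}}n_j(w)\,dw .$$

The set $Q^{d-1}$ has measure $(4h)^{d-1}$. So (8) shows that for some $j$, say $j=1$,

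$$\operatorname{avg}_{w}n_1(w)\ge\frac{(\pi/16)^{d-1}}{d!}A. \tag{9}$$

Fix $\zeta$ in the polydisc of radius 3. For $u\in Q$, the Blaschke factor of the disc of radius $R$ satisfies

$$\left|\frac{R(\zeta_1-u)}{R^2-\bar u\zeta_1}\right|\le\frac{6R}{R^2-9}\le\frac8R\le R^{-1/2}.$$

Dividing $F(\cdot,w)$ by the factors of its zeros in $Q$ and using the maximum principle gives $|F(\zeta_1,w)|\le R^{-n_1(w)/2}$. Now apply Proposition 3 to each of the last $d-1$ variables in turn. All the integrands are nonnegative, so

$$48^{d-1}\big(-\log|F(\zeta)|\big)\ge\operatorname{avg}_w\big(-\log|F(\zeta_1,w)|\big)\ge\tfrac12\log R\cdot\operatorname{avg}_wn_1(w).$$

By (9), this gives $-\log|F(\zeta)|\ge bA\log R$. ■

### D. Approximation Error of the Kernel Matrix

We now combine the two steps. Put $a=b/(2\cdot14^d)$, which depends only on $d$.

**Proposition 5:** Suppose that every $f$ in the unit ball of $\mathcal H$ extends to an entire function with $M_f(R)\le\Phi(R)$ for all $R$. Then, for all samples and landmarks in $B$,

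$$\mathcal E_{\rm tr}\le\frac d4\,e\,\inf_{R\ge64}\Phi(R)^2R^{-2aD}. \tag{10}$$

*Proof:* Let $f\in\mathcal F$ and $R\ge64$. Propositions 2 and 4 give $M_f(3)\le\Phi(R)R^{-aD}$. Cauchy's estimate on discs of radius 2 gives $\|\nabla f\|\le\frac{\sqrt d}2M_f(3)$ on $B$. Since $f$ vanishes at the landmark nearest to $x_i$, we obtain

$$P(x_i)\le\frac{\sqrt d}2\,r_i\,\Phi(R)R^{-aD}.$$

Square this, sum over $i$, and use (5). ■

For the polynomial kernel $(x'y+\epsilon)^q$ with $\epsilon\ge0$, we can take $\Phi(R)=O(R^q)$. Letting $R\to\infty$ in (10) shows that the Nyström approximation is exact once $aD>q$. For the Gaussian kernel, we obtain our main result.

**Proposition 6:** Let $k(x,y)=\exp(-\|x-y\|^2/\sigma^2)$. For all samples and landmarks in $B$,

$$\mathcal E_{\rm tr}\le C\,e\,(1+D)^{-aD/2}. \tag{11}$$

More explicitly, if $a\sigma^2D\ge2^{14}d$, then

$$\mathcal E_{\rm tr}\le\frac d4\,e\left(\frac{12d}{a\sigma^2D}\right)^{aD}. \tag{12}$$

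*Proof:* By [18], the functions

$$\psi_\gamma(x)=\sqrt{\frac{(2/\sigma^2)^{|\gamma|}}{\gamma!}}\;x^\gamma\exp\Big(-\sum_jx_j^2/\sigma^2\Big),\qquad\gamma\in\mathbb N_0^d, \tag{13}$$

form an orthonormal basis of $\mathcal H$. For complex $\zeta$, summing the exponential series gives $\sum_\gamma|\psi_\gamma(\zeta)|^2=\exp(4\|\mathrm{Im}\,\zeta\|^2/\sigma^2)$, with locally uniform convergence. By the Cauchy–Schwarz inequality, Proposition 5 applies with $\Phi(R)^2=\exp(4dR^2/\sigma^2)$.

Take $R^2=a\sigma^2D/(4d)$. The condition for (12) says exactly that $R\ge64$. Since $\Phi(R)^2=\exp(aD)\le3^{aD}$, (10) gives (12).

There is a threshold $D_0$, depending only on $d$ and $\sigma$, above which (12) applies and $12d/(a\sigma^2D)\le(1+D)^{-1/2}$. This proves (11) for $D\ge D_0$. For $D<D_0$, it follows from $\mathcal E_{\rm tr}\le2e/\sigma^2$ by enlarging $C$. ■

The value of $e_*$ need not be known, since any lower bound on it may be used in (11). Suppose, for example, that no ball of radius $\lambda m^{-1/d}$ contains more than $n/(2m)$ samples. Then at least half of the samples are at distance at least $\lambda m^{-1/d}$ from any $m$ given points, and so $D\ge(\lambda/\sqrt2)^d/\rho$. For fixed $\lambda$ and small $\rho$, the factor gained over (2) is $\exp(-\Omega(\rho^{-1}\log\rho^{-1}))$. This has the form of the fill-distance bound, with the root mean square quantization error in place of the fill distance.

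### E. k-Means Landmarks

For the Gaussian kernel, it is enough to solve the k-means problem approximately. A constant approximation factor can be achieved in polynomial time by local search [19].

**Proposition 7:** For the Gaussian kernel, if $e\le\alpha e_*$, then

$$\mathcal E_{\rm tr}\le C\,\alpha^{d/(d-1)}\,n\,m^{-2/(d-1)}.$$

*Proof:* By (3), $D\ge\alpha^{-d/2}m\rho^{d-1}$. Hence $e=n\rho^2\le n\alpha^{d/(d-1)}(D/m)^{2/(d-1)}$. Substitute this into (11), and note that $D^{2/(d-1)}(1+D)^{-aD/2}$ is bounded on $[0,\infty)$. ■

We next consider kernels of finite smoothness. Assume that there are $\Lambda>0$ and $\beta\in(\frac1{d+1},1]$ such that every $f$ in the unit ball of $\mathcal H$ is continuously differentiable, with

$$\|\nabla f(x)\|\le\Lambda,\qquad\|\nabla f(x)-\nabla f(y)\|\le\Lambda\|x-y\|^\beta\qquad(x,y\in B). \tag{14}$$

The Matérn kernel of smoothness $\nu$ has spectral density $p(\omega)\propto(1+\sigma^2\|\omega\|^2)^{-\nu-d/2}$. The unit ball of its space consists of the real functions $\int\exp(\mathrm i\omega'x)g(\omega)p(\omega)\,d\omega$ with $\int|g|^2p\le1$. The density $p$ has finite moments of all orders below $2\nu$, and $|\exp(\mathrm is)-1|\le2|s|^\beta$. By the Cauchy–Schwarz inequality, the inequalities in (14) hold for every $\beta\in(0,1]$ with $\beta<\nu-1$. Our assumption therefore covers all $\nu>(d+2)/(d+1)$, and in particular all $\nu\ge3/2$.

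**Definition 2:** Assign each sample to a nearest landmark. The set $\mathcal Z$ is *swap-stable* if every nonempty cluster has its landmark as its mean, and no exchange of one landmark for one sample decreases $e$.

Every optimal k-means solution is swap-stable.

**Proposition 8:** If the kernel satisfies (14) and $\mathcal Z$ is swap-stable, then

$$\mathcal E_{\rm tr}\le C\,n\,m^{-\theta},\qquad\theta=\frac{2(d+2)}{d(d+1)}. \tag{15}$$

*Proof:* Scale the kernel so that $\Lambda=1$. Then $P(x_i)=\tau_ir_i$ with $0\le\tau_i\le1$. In particular $\mathcal E_{\rm tr}\le4n$, so we may assume $m\ge4$.

*Step 1: a small region carries little quantization error.* At least $m/2$ clusters have at most $2n/m$ samples. By the volume bound, two of their landmarks, $z$ and $\tilde z$, are within $Cm^{-1/d}$ of each other. Delete $z$ and move its cluster to $\tilde z$. Because $z$ is the cluster mean, the cost rises by at most

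$$(2n/m)\|z-\tilde z\|^2\le Cnm^{-1-2/d}=:\kappa .$$

Adding a sample to $\mathcal Z\setminus\{z\}$ saves at least as much as adding it to $\mathcal Z$. By swap-stability, adding a sample to $\mathcal Z$ therefore saves at most $\kappa$.

Let $I$ index a set of samples with diameter at most $\ell/2$ and with all $r_i\ge\ell>0$. Adding one of them as a landmark reduces each of these $r_i$ to at most $r_i/2$. Hence

$$\sum_{i\in I}r_i^2\le4\kappa/3. \tag{16}$$

*Step 2: samples with large $\tau_i$ lie near hypersurfaces.* Fix $t\in(0,1]$ and $\ell>0$, and put

$$\lambda=(t/2)^{1/\beta},\qquad J=\{i:\tau_i\ge t,\ \ell\le r_i<2\ell\}.$$

We claim that the samples in $J$ can be covered by at most $C\lambda^{-1}\ell^{1-d}$ sets of diameter $\ell/2$. If $\ell>2$, then $J$ is empty. If $\lambda/8<\ell\le2$, it suffices to cover all of $B$ by $C\ell^{-d}$ such sets.

Let $\ell\le\lambda/8$. Partition $B$ into at most $C\lambda^{-d}$ cells of diameter at most $\lambda/2$, and consider a cell that contains some $x_i$ with $i\in J$. Choose $f\in\mathcal F$ with $|f(x_i)|\ge tr_i$. By the mean value theorem, there is a point $\xi\in B$ within $2\ell$ of $x_i$ such that $g=\nabla f(\xi)$ has norm at least $t$.

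The convex set $U=\{x\in B:\|x-\xi\|\le\lambda\}$ contains the nearest landmark of every sample of $J$ in this cell, because $2\ell+\lambda/2+2\ell\le\lambda$. On $U$, (14) gives $\|\nabla f-g\|\le t/2\le\|g\|/2$. For landmarks $z,\tilde z\in U$, the equality $f(z)=f(\tilde z)$ then implies

$$|g'(z-\tilde z)|\le\tfrac12\|g\|\,\|z-\tilde z\|.$$

So the projection onto the hyperplane $g^\perp$ retains at least the fraction $\sqrt3/2$ of every distance between landmarks in $U$. By the volume bound in dimension $d-1$, a maximal $\ell$-separated subset of $\mathcal Z\cap U$ has at most $C(\lambda/\ell)^{d-1}$ points. The balls of radius $3\ell$ around these points cover the samples of $J$ in the cell, and each ball is covered by $C$ sets of diameter $\ell/2$. Multiplying by the number of cells proves the claim.

*Step 3: summation.* Let $h>0$. Apply the claim and (16) with $\ell=h,2h,4h,\dots$, and bound the remaining $r_i$ by $h$. Since $d\ge2$,

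$$\sum_{i:\,\tau_i\ge t}r_i^2\le nh^2+C\kappa\lambda^{-1}h^{1-d}.$$

With $h^{d+1}=\kappa/(n\lambda)$, the right side is at most $Cnm^{-\theta}\lambda^{-2/(d+1)}$. Finally, by (5),

$$\mathcal E_{\rm tr}=\sum_i\tau_i^2r_i^2=\int_0^12t\sum_{i:\,\tau_i\ge t}r_i^2\,dt\le Cnm^{-\theta}\int_0^1t^{\,1-\frac2{\beta(d+1)}}\,dt .$$

The last integral is finite because $\beta>1/(d+1)$. ■

## IV. Tightness of the Bounds

This section shows that Propositions 6–8 are sharp, even in the spectral norm. Section IV-A describes data sets whose k-means optimum is known exactly. Sections IV-B and IV-C apply them to the Gaussian and Matérn kernels. Repeating every sample equally often multiplies $n$, $e$, $e_*$ and the errors in (5) by the same factor. Each example is therefore available with arbitrarily large $n$.

### A. Data With a Known Optimal Clustering

Let $\mathbf u$ be the last coordinate vector of $\mathbb R^d$. We call $\mathbf u'x$ the *height* of $x$.

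**Proposition 9:** Let $B_1,\dots,B_m$ be disjoint open balls with centers $y_j$ and radii $s_j/2$. For each $j$, let the data contain $w_j\ge1$ copies of each of $y_j+\delta_j\mathbf u$ and $y_j-\delta_j\mathbf u$, where $\delta_j\ge0$. If

$$\max_jw_j\delta_j^2\le\tfrac1{25}\min_jw_js_j^2, \tag{17}$$

then $\{y_1,\dots,y_m\}$ is the unique optimal k-means solution with $m$ centers.

*Proof:* Let $V$ be the right side of (17). With the proposed centers, group $j$ costs $c_j=2w_j\delta_j^2\le2V$. Since $\delta_j\le s_j/5$, serving either half of group $j$ from outside $B_j$ costs at least $w_j(3s_j/10)^2\ge9V/4$.

Now consider any set of at most $m$ centers. If $B_j$ contains no center, group $j$ costs at least $9V/2\ge c_j+5V/2$. If $B_j$ contains exactly one center, group $j$ costs at least $c_j$, with equality only when that center is $y_j$. If $B_j$ contains several centers, group $j$ costs at least $0\ge c_j-2V$.

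There are at least as many balls with no center as balls with several. So the total cost is at least $\sum_jc_j$, with equality only for the proposed centers. ■

### B. Gaussian Kernel

All samples and landmarks in $B$ satisfy $\rho_*\le\rho\le2$ and, by the volume bound, $m\rho_*^d\le C$. Up to constant factors, the next result covers all positive values allowed by these constraints.

**Proposition 10:** There is a constant $c_0>0$, depending only on $d$, with the following property. Let $m\ge1$, $0<\delta\le h\le c_0$ and $m\delta^d\le c_0$. Then there are samples and $m$ distinct landmarks in $B$ with $\rho_*=\delta$ and $h/3\le\rho\le3h$ such that, for the Gaussian kernel,

$$\mathcal E_2\ge c\,e\,(1+D)^{-CD}. \tag{18}$$

If $h=\delta$, the landmarks are the unique optimal k-means centers.

*Proof:* We place the data in $L$ thin parallel slabs and the landmarks on their middle hyperplanes. Let $s=5\delta$, let $2t+1$ be the largest odd integer not exceeding $h/\delta$, and put $H=(2t+1)s$. Then $5h/3<H\le5h$.

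Let $\mathcal G$ be the set of points of $s\mathbb Z^{d-1}$ whose coordinates are at most $1/(2\sqrt d)$ in absolute value. Then $|\mathcal G|\ge(2\sqrt d\,s)^{1-d}$, and so

$$L:=\left\lceil\frac m{(2t+1)|\mathcal G|}\right\rceil\le1+(2\sqrt d)^{d-1}5^d\,\frac{m\delta^d}H. \tag{19}$$

If $c_0$ is small enough, (19) gives $LH\le1/2$. Consider the points

$$\Big(g,\ \frac l{2L}+js\Big),\qquad g\in\mathcal G,\quad l=0,\dots,L-1,\quad j=-t,\dots,t .$$

There are at least $m$ of them. They are $s$-separated because $1/(2L)\ge H=2ts+s$. Select $m$ of them with the largest values of $|j|$, and replace each selected point $y$ by the two samples $y\pm\delta\mathbf u$. These samples lie in $B$, and Proposition 9 gives $\rho_*=\delta$.

As landmarks, take the projections $(g,l/(2L))$ of the selected points. If fewer than $m$ of these are distinct, add further points of $B$ at height zero. When $h=\delta$, we have $t=0$, so the landmarks are the selected points and form the unique optimum.

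Each sample is at distance $|js\pm\delta|<H/2\le1/(4L)$ from its own hyperplane, and at distance at least $1/(4L)$ from the other $L-1$ hyperplanes. Hence $r_i=|js\pm\delta|$. The mean of $j^2$ over the selected points is at least its mean over all the candidates, which is $t(t+1)/3$. Therefore

$$H^2/25\le\delta^2+s^2t(t+1)/3\le\rho^2\le H^2/4 .$$

This gives $h/3\le\rho\le3h$ and, with (19), $L\le1+CD$.

The function

$$f(x)=\exp(-\|x\|^2/\sigma^2)\prod_{l=0}^{L-1}\Big(\mathbf u'x-\frac l{2L}\Big)$$

vanishes on all the landmarks, and $|f(x_i)|\ge\exp(-1/\sigma^2)(4L)^{-L}r_i$. By (13), the function $(\mathbf u'x)^q\exp(-\|x\|^2/\sigma^2)$ has squared norm $q!(\sigma^2/2)^q$. The absolute values of the coefficients of the product sum to at most $2^L$. Hence $\|f\|_{\mathcal H}^2\le(4L(1+\sigma^2))^L$. Applying (5) to $f/\|f\|_{\mathcal H}$ yields

$$\mathcal E_2\ge e\,\exp(-2/\sigma^2)\big(64L^3(1+\sigma^2)\big)^{-L}.$$

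If $D\le1$, then $L\le C$. If $D>1$, then $L\le CD$. In both cases, (18) follows. ■

Taking $h=\delta=c_0m^{-1/(d-1)}$, with $c_0\le1$, gives $D\le1$. The optimal k-means landmarks of this data set have $\mathcal E_2\ge cnm^{-2/(d-1)}$. Thus the rate in Proposition 7 is exact.

### C. Matérn Kernels

The space of a Matérn kernel contains every smooth compactly supported function, because the Fourier transform of such a function decays faster than any power. Landmarks in one region then need not help in another, and a worse example becomes possible.

**Proposition 11:** For every Matérn kernel and every $m\ge1$, there is a data set in $B$ whose unique optimal k-means centers give

$$\mathcal E_2\ge c\,n\,m^{-\theta},$$

with $\theta$ as in (15).

*Proof:* Let $m_1=\lceil m^{\theta(d-1)/2}\rceil$. Since $\theta(d-1)/2<1$, we have $m_1\le m$. Put $s_1=c_1m^{-\theta/2}$ and $s_2=c_1m^{-1/d}$, where $c_1\le1/4$ is a small constant depending on $d$. Using grids, choose $m_1$ points that are $s_1$-separated and have height zero and norm at most $1/2$. Choose $m-m_1$ further points of $B$ that are $s_2$-separated and have height at least $1/2$.

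Apply the construction of Proposition 9 to these $m$ centers. Centers of the first kind have radius $s_1/2$, weight $m$ and offset $\delta=s_1/5$. Centers of the second kind have radius $s_2/2$, weight $m_1$ and offset zero. The balls are disjoint. Condition (17) follows from $ms_1^2\le m_1s_2^2$, which holds because $1-\theta=\theta(d-1)/2-2/d$. So these centers are the unique optimum, and

$$e=2mm_1\delta^2,\qquad2mm_1\le n\le4mm_1 .$$

Fix a smooth compactly supported function $f$, independent of $m$, that equals $\mathbf u'x$ on $\{x\in B:|\mathbf u'x|\le1/4\}$ and vanishes at heights at least $1/2$. It vanishes on all the centers, and $\sum_if(x_i)^2=e$. By (5),

$$\mathcal E_2\ge\frac e{\|f\|_{\mathcal H}^2}\ge\frac{n\delta^2}{2\|f\|_{\mathcal H}^2}\ge c\,n\,m^{-\theta}.\qquad■$$

In this example, $D$ has order $m^{2/(d(d+1))}$ and tends to infinity, while $\mathcal E_2\ge ce$. Hence no bound of the form $e\,\varphi(D)$ with $\varphi(D)\to0$ can hold for a Matérn kernel, however large its smoothness.

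## V. Conclusion

We have sharpened the quantization analysis of the Nyström method to its optimal form for the Gaussian kernel in fixed dimension. For arbitrary landmarks, the linear bound improves by the factor $(1+D)^{-\Theta(D)}$, and in general by no more. For optimal k-means landmarks, the worst-case error has exact order $nm^{-2/(d-1)}$ for the Gaussian kernel and $nm^{-2(d+2)/(d(d+1))}$ for Matérn kernels with $\nu>(d+2)/(d+1)$. In both cases, the worst data contain a thin slab whose cluster centers all fall on one hyperplane.

Several questions remain. Our constant $a$ is of size $d^{-O(d)}$, so the gain over the linear bound is asymptotic, and the best dependence on $d$ is unknown. Data near a low-dimensional manifold can have small $D$, and a gain for such data would need further geometric assumptions. Finally, the Laplacian and inverse distance kernels considered in [1] do not satisfy (14), and their exact worst-case Frobenius rates are not determined here.
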